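# Steady-State Regret and Probing Delay of Adaptive Thompson Sampling for Millimeter-wave Beam Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we determine how often adaptive Thompson sampling (ATS), the learning rule of the MAMBA beam tracker, probes a suboptimal beam. Unlike ordinary discounted Thompson sampling (DTS), ATS discounts its prior along with its data and restores the prior only by a reset. We consider a stationary channel with a unique best beam whose mean rate is below the top rate and differs from the peak rate of every other beam. For any fixed boost factor $\gamma_2$ and a forget factor $e^{-1/W}$ with $W\to\infty$, we prove that a suboptimal beam receives a long-run fraction $(1+o(1))\ln W/(\gamma_2\kappa W)$ of the slots, and we identify $\kappa$. Under DTS, $\kappa$ is the Burnetas–Katehakis divergence. Under ATS, it is a divergence restricted to the beam's own rate range if the beam's peak rate exceeds the best mean. Otherwise, it is exactly twice the Burnetas–Katehakis divergence, because the weight of the beam's posterior follows a sawtooth. This saving has a price. For a beam of the second kind, the average wait until the next probe under ATS exceeds that under DTS by a factor $\Omega(\ln\ln W)$, even at equal probing rates.

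**Index Terms**—Millimeter-wave, beam tracking, multi-armed bandit, Thompson sampling, discounting, regret.

## I. INTRODUCTION

A millimeter-wave base station (BS) that learns from ACK/NACK feedback must keep revisiting beams that it believes to be poor. Each such probe costs throughput and may cause an outage. Without probes, however, the BS cannot notice that a blockage has cleared. The frequency and timing of probes therefore govern the performance of a beam tracker between channel changes.

MAMBA [1] schedules its probes using adaptive Thompson sampling (ATS). ATS keeps a Dirichlet distribution over the rates that each beam may support. It shrinks the Dirichlet parameters by a *forget* factor $\gamma_1$ and adds each observation with a *boost* factor $\gamma_2$. The forget factor acts on the whole parameter vector, including the prior. The prior returns only when an idle beam's parameters have all dropped to one or below, which triggers a reset.

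In this paper, we ask what happens when a bandit algorithm forgets its own prior in this way. Our benchmark is discounted Thompson sampling (DTS) [2], which forgets data but keeps the prior.

Write $\gamma_1=e^{-1/W}$, and let $\mu^*$ be the best mean rate. We assume a stationary channel with a unique best beam, with $\mu^*$ below the top rate, and with no suboptimal beam's peak rate equal to $\mu^*$. We fix $\gamma_2>0$ and let $W\to\infty$. Our main contributions are as follows:

- We show that both rules give a suboptimal beam $i$ a long-run fraction $(1+o(1))\ln W/(\gamma_2\kappa_iW)$ of the slots, with explicit $\kappa_i$ (Theorem 7). This includes every fixed $\gamma_2>1$, for which the posterior is overconfident.
- We show that forgetting the prior changes $\kappa_i$ in two ways. If the beam's peak rate exceeds $\mu^*$, ATS behaves as if it knew that peak rate. If the peak rate is below $\mu^*$, ATS probes the beam asymptotically half as often as DTS, whatever its distribution.
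- We show that the halved probes are badly timed (Theorem 9). The average wait until the next probe of such a beam is $\Omega(W\ln\ln W/\ln W)$ under ATS, but $O(W/\ln W)$ under DTS.

The mechanism is as follows. A beam whose Dirichlet parameters sum to $n$ wins a slot with probability about $e^{-Kn}$, for a suitable divergence $K$. Probes raise $n$ and forgetting lowers it, which holds this probability near $1/W$. Hence $Kn\approx\ln W$.

A beam whose peak rate is below $\mu^*$ wins only through prior mass on rates that it never produces. Under ATS, this mass is $e^{-\phi}$ at $\phi W$ slots after a reset, so the balance becomes $Kn\approx\ln W-\phi$. The weight $n$ slides linearly to zero, the beam is reset, and the cycle repeats. Averaging over this triangle gives the factor two.

## II. RELATED WORK

Without forgetting, the optimal number of pulls of a suboptimal arm is asymptotically $\ln T/K$, where $K$ is the divergence of Burnetas and Katehakis [3]. Honda and Takemura [4] gave its dual form. Riou and Honda [5] showed that Dirichlet Thompson sampling attains it, and Baudry et al. [6] studied how an added atom controls exploration in Dirichlet sampling. Our tail estimates are in the spirit of [5], [6], but must allow prior weights that tend to zero. Precise pull dynamics of undiscounted Thompson sampling appear in [7], [8]. The authors of [9] showed that approximate posteriors can cause under-exploration, and [10] analyzed posteriors tempered with a power below one.

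With forgetting, the available results are upper bounds. Garivier and Moulines [11] analyzed discounted and sliding-window UCB. Raj and Kalyani [2] introduced DTS for Bernoulli rewards without a regret bound. Qi et al. [12] bounded the regret of a Gaussian version. Fiandri et al. [13] bounded the suboptimal pulls of Beta sliding-window Thompson sampling by $O(T\ln W/(\Delta^2W))$ plus a cost for changes, where $W$ is the window and $\Delta$ the gap. To our knowledge, the exact leading constant has not been determined for discounted Thompson sampling, and the effect of discounting the prior has not been identified.

We borrow two techniques: self-normalized concentration for discounted sums [11], and the counting of interruptions by under-sampled arms [14].

Theorem 4 of [1] states a Bayesian regret bound for ATS that is sublinear in $T$ at zero volatility. As explained in Section V-C, this cannot hold for a fixed $\gamma_1$ close to one. We do not use that theorem.

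## III. SYSTEM MODEL

### A. Beams and Rewards

There are $D\ge2$ beams and $M\ge2$ rate levels, normalized so that $0=v_0<\dots<v_{M-1}=1$. In slot $t=0,1,\dots$, the BS selects beam $a_t$ and observes the highest supported level $X_t$, drawn afresh from $\theta_{a_t}$.

Let $\mu_i=\theta_i\cdot v$, let $S_i$ be the support of $\theta_i$, and let $k_i=\max S_i$. Thus $v_{k_i}$ is the *peak rate* of beam $i$. Throughout, we assume:

**(A)** Beam 1 is the unique best beam, $\mu^*\triangleq\mu_1<1$, and $v_{k_i}\ne\mu^*$ for every $i\ne1$.

A beam $i\neq1$ is a *contender* if $v_{k_i}>\mu^*$, and is *dominated* if $v_{k_i}<\mu^*$. A fully blocked beam is dominated. Let $\Delta_i=\mu^*-\mu_i$ and $\Delta=\min_{i\ne1}\Delta_i$.

### B. Update Rules

Beam $i$ has a parameter vector $\alpha_{i,t}$, whose *weight* $n_{i,t}$ is the sum of its entries. In each slot, the BS independently draws $s_{i,t}\sim\mathrm{Dir}(\alpha_{i,t})$ and selects the beam with the largest *score* $Y_{i,t}=s_{i,t}\cdot v$.

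Let $e_m$ be the $m$th unit vector. ATS [1, Algorithm 2] uses the update

$$
\alpha_{i,t+1}=\begin{cases}\gamma_1\alpha_{i,t}+\gamma_2e_{X_t},&a_t=i\\ \gamma_1\alpha_{i,t},&a_t\ne i\text{ and }\max_m\gamma_1\alpha^{(m)}_{i,t}>1\\ \mathbf 1,&\text{otherwise.}\end{cases}
$$

In the third case, we call $t+1$ a *reset time* of the beam. DTS, written with categorical rewards and a boost factor, uses

$$\alpha_{i,t+1}=\mathbf 1+\gamma_1(\alpha_{i,t}-\mathbf 1)+\gamma_2e_{X_t}1\{a_t=i\}.$$

We fix $\gamma_2>0$ and set

$$\gamma_1=e^{-1/W},\quad L=\ln W,\quad \delta=L^{-1/4},\quad g=\min\{1,\gamma_2\},$$
$$t_0=2WL,\quad \ell=W/L,\quad B=WL^4.$$

A state is *admissible* if all its entries lie in $(0,W^2]$ for ATS, or in $[1,W^2]$ for DTS. This covers the initial-access priors of [1] with strength at most $W^2$. For large $W$, the state is a Markov chain on the admissible set.

All statements below hold for sufficiently large $W$ and every admissible initial state. Constants $c,C>0$, and those in $O(\cdot)$, depend only on $v$, $(\theta_i)$ and $\gamma_2$. Rounding of slot counts is suppressed.

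### C. Problem Formulation

Let $N_i(T)$ be the number of selections of beam $i$ in the first $T$ slots. As in [1], regret measures the loss from beam selection:

$$R(T)=\sum_{i\ne1}\Delta_i\,\mathbb E N_i(T).$$

For $i\neq1$ and a level $k\ge k_i$ with $v_k>\mu^*$, define

$$K_i(k)=\min\{\mathrm{KL}(\theta_i\|q):\ q\text{ is a distribution on levels}\le k,\ q\cdot v\ge\mu^*\}.$$

This quantity is positive and finite. A minimizer can be taken on $S_i\cup\{k\}$, by moving all other mass to level $k$. The duality formula of [4] states that

$$K_i(k)=\max_{0\le\lambda\le1/(v_k-\mu^*)}\ \sum_{m\in S_i}\theta_i^{(m)}\ln\big(1-\lambda(v_m-\mu^*)\big).\tag{1}$$

The Burnetas–Katehakis divergence is $K_i\triangleq K_i(M-1)$. For a dominated beam, the sum in (1) increases with $\lambda$, so

$$K_i=\sum_{m\in S_i}\theta_i^{(m)}\psi_m,\qquad \psi_m\triangleq\ln\frac{1-v_m}{1-\mu^*}.$$

We will show that the probing rates are governed by

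$$
\kappa_i=\begin{cases}K_i,&\text{under DTS}\\ K_i(k_i),&\text{under ATS, for a contender}\\ 2K_i,&\text{under ATS, for a dominated beam.}\end{cases}\tag{2}
$$

## IV. PROPERTIES OF THE POSTERIOR

### A. Evolution of the Parameters

Define the data part of $\alpha_{i,t}$ by

$$\beta_{i,t}=\gamma_2\sum_{r<t}\gamma_1^{t-1-r}1\{a_r=i\}e_{X_r}.$$

*Lemma 1:* The following hold, with vector inequalities read entrywise.

(a) $\alpha_{i,t+1}\ge\gamma_1\alpha_{i,t}+\gamma_2e_{X_t}1\{a_t=i\}$. Moreover, $n_{i,t}\ge g$ for $t\ge1$.

(b) For $t\ge t_0$, we have $0\le\alpha_{i,t}-\beta_{i,t}\le2$. Under ATS, the upper bound is 1.

(c) Under ATS, a beam of weight $x\geq1$ is selected or reset within $W\ln x+1$ slots. From any admissible state, this happens within $t_0$ slots.

(d) Given the past, with probability at least $\theta_i^{(k_i)}$, we have $\alpha_{i,t}^{(k_i)}\ge g$ at some time within the next $t_0$ slots.

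(e) Suppose that, during some interval, beam $i$ is selected only when $n_{i,t}\le x$. Then $n_{i,t}\le x+\gamma_2+2M$ after the first $t_0$ slots of that interval.

*Proof:* Part (a) follows from the update rules.

For (b), under ATS the difference $\alpha-\beta$ is multiplied by $\gamma_1$ in each slot, except at a reset. There it becomes $\mathbf 1-\gamma_1\beta$, whose entries lie in $[0,1]$ because $\gamma_1\beta\le\gamma_1\alpha\le\mathbf 1$. Under DTS, the difference equals $\mathbf 1+\gamma_1^t(\alpha_{i,0}-\mathbf 1)$. Since $\gamma_1^{t_0}W^2=1$, (b) follows.

Part (c) holds because the entries of an idle beam shrink by $\gamma_1$ per slot until it is reset. For (d), consider the first selection or reset under ATS. A reset sets the entry to 1, while a selection adds $\gamma_2$ to it with probability $\theta_i^{(k_i)}$. Under DTS, the entry is always at least 1.

For (e), a selection raises the weight by at most $\gamma_2$, and an idle slot gives $n_{i,t+1}-M\le\gamma_1(n_{i,t}-M)^+$. ■

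*Lemma 2:* Let $0<\lambda\le1$ and $x>0$. With probability $1-O(L^4e^{-x})$, for all $i$ and all $t\in[t_0,2B]$,

$$\|\alpha_{i,t}-n_{i,t}\theta_i\|_\infty\le\lambda n_{i,t}+e\gamma_2x/\lambda+2M.$$

*Proof:* Fix $i$, $m$ and an integer $j\ge1$. Put $w_r=\gamma_1^{jW-1-r}$ and $\xi_r=1\{a_r=i\}(1\{X_r=m\}-\theta_i^{(m)})$. We have $w_r\le1$ for $r<jW$. By Hoeffding's lemma, for either sign,

$$\exp\Big(\sum_{r<t}\big(\pm\lambda w_r\xi_r-\tfrac{\lambda^2}{8}w_r1\{a_r=i\}\big)\Big),\qquad t\le jW,$$

is a supermartingale. By the maximal inequality, with probability at least $1-2e^{-x}$, for all $t\le jW$,

$$\Big|\sum_{r<t}w_r\xi_r\Big|\le\frac\lambda8\sum_{r<t}w_r1\{a_r=i\}+\frac x\lambda .$$

For $(j-1)W<t\le jW$, multiply by $\gamma_2\gamma_1^{t-jW}\le e\gamma_2$. This gives

$$\big|\beta_{i,t}^{(m)}-\theta_i^{(m)}\|\beta_{i,t}\|_1\big|\le\lambda\|\beta_{i,t}\|_1+e\gamma_2x/\lambda.$$

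Take a union bound over $i$, $m$ and the $O(L^4)$ values of $j$, and apply Lemma 1(b). ■

### B. Tails of the Score

Consider a single vector $\alpha$ of weight $n$. Let $Y$ be its score and $p(y)=\Pr(Y\ge y)$. With independent variables $G_m\sim\mathrm{Gamma}(\alpha^{(m)},1)$, the event $Y\ge y$ can be represented as $\sum_mG_m(v_m-y)\ge0$.

*Lemma 3:* Let $0<y<1$ and $0<\zeta\le1$.

(a) If $\lambda\ge0$ and $\lambda(v_m-y)<1$ for all $m$, then
$$p(y)\le\exp\Big(-\sum_m\alpha^{(m)}\ln(1-\lambda(v_m-y))\Big).$$

(b) $\Pr(|Y-\alpha\cdot v/n|\ge\zeta)\le2e^{-n\zeta^2/4}$.

(c) If $v_k>y$, then $p(y)\ge\min\{\alpha^{(k)},1\}\exp(-2-4n/(v_k-y))$.

*Proof:* Part (a) is the Chernoff bound for the Gamma sum. For the upper tail in (b), take $y=\alpha\cdot v/n+\zeta$ and $\lambda=\zeta/2$, and use $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. The lower tail is symmetric.

For (c), let $G$ be Gamma with shape $a\le1$. Integrating its density over $[z,z+1]$ and using $\Gamma(a)\le1/a$ gives

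$$\Pr(G\ge z)\ge\min\{a,1\}\,\frac{e^{-z-1}}{z+1},\qquad z\ge0.\tag{3}$$

By stochastic monotonicity, (3) also holds for $a>1$. Now $Y\ge y$ whenever $G_k\ge2n/(v_k-y)$ and $\sum_{m\ne k}G_m\le2n$. These events are independent, and the second has probability at least $1/2$. Apply (3) with $z+1\le e^z$. ■

From now on, let $y_\pm=\mu^*\pm1/L$.

*Lemma 4:* Let $i\ne1$. Suppose that $g\le n=O(L)$, that $\|\alpha-n\theta_i\|_\infty=O(\delta L)$, and that the entries outside $S_i$ are at most 2.

(a) If $k\ge k_i$ and $v_k>\mu^*$, then $p(y_+)\ge\min\{\alpha^{(k)},1\}\,e^{-K_i(k)n-O(\delta L)}$.

(b) $p(y_-)\le e^{-K_in+O(\delta L)}$.

(c) If $i$ is a contender and the entries outside $S_i$ are at most $W^{-2}$, then $p(y_-)\le e^{-K_i(k_i)n+O(\delta L)}+O(W^{-2}/\delta)$.

(d) If $i$ is dominated and the entries outside $S_i$ are at most $e^{-\phi}$, then $p(y_-)\le e^{-\phi-K_in+O(\delta L)}$.

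*Proof:* (a) Choose $C_1$ so large that $n>C_1\delta L$ implies $\alpha^{(m)}/(n\theta_i^{(m)})\in[1/2,2]$ for all $m\in S_i$. If $n\le C_1\delta L$, Lemma 3(c) suffices.

Otherwise, take a minimizer for $K_i(k)$ on $S_i\cup\{k\}$ and mix it with a multiple $O(\delta)$ of $e_k$. This gives a distribution $q$ with $q\cdot v\ge y_++\delta$ and $\mathrm{KL}(\theta_i\|q)\le K_i(k)+O(\delta)$. Its entries on $S_i$ are bounded away from zero. Consider the independent events:

- $nq_m\le G_m\le nq_m+1$ for $m\in S_i$;
- $G_k\ge nq_k$, if $k\notin S_i$;
- $G_m\le4$ for every remaining $m$.

Together they imply $\sum_mG_m(v_m-y_+)\ge n\delta-4M>0$.

By Stirling's formula, an event of the first type has probability $e^{-I(\alpha^{(m)},nq_m)+O(\ln L)}$, where $I(a,z)=z-a+a\ln(a/z)$. Since $\partial I/\partial a=\ln(a/z)$ is bounded in the relevant range, the exponent equals $-nI(\theta_i^{(m)},q_m)+O(\delta L)$. The second event is bounded by (3). Each event of the third type has probability at least $1/2$. The terms proportional to $n$ add up to $n\,\mathrm{KL}(\theta_i\|q)$, which proves (a).

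(b) Let $\lambda^*$ attain (1) for $k=M-1$, and apply Lemma 3(a) with $\lambda=(1-\delta)\lambda^*$. Every factor $1-\lambda(v_m-y_-)$ is at least $\delta/2$, so levels outside $S_i$ cost only $O(\ln L)$ in the exponent. For $m\in S_i$, the logarithm of the factor is $\ln(1-\lambda^*(v_m-\mu^*))+O(\delta)$. Summing proves (b). The argument also allows entries up to 3 outside $S_i$.

(c) Let $Q$ be the mass of the Dirichlet sample outside $S_i$, and let $Y'$ be the score of the sample renormalized on $S_i$. Then $Y\le Y'+Q$. Markov's inequality gives $\Pr(Q\ge\delta)=O(W^{-2}/\delta)$. The renormalized sample is Dirichlet on $S_i$. Apply Lemma 3(a) to it at threshold $y_--\delta$, using the maximizer in (1) for $k=k_i$. This maximizer is interior because $\theta_i^{(k_i)}>0$.

(d) With $Q$ as above, $Y\ge y_-$ implies $Q\ge y_--v_{k_i}\ge c$. The Dirichlet size-biasing identity then gives

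$$p(y_-)\le\frac1c\,\mathbb E\big[Q\,1\{Y\ge y_-\}\big]=\frac1c\sum_{m\notin S_i}\frac{\alpha^{(m)}}{n}\Pr\nolimits_{\alpha+e_m}(Y\ge y_-).$$

Apply (b) to each $\alpha+e_m$. ■

## V. REGRET ANALYSIS

### A. Locking onto the Best Beam

Let $p_{i,t}(y)$ be the probability that $Y_{i,t}\ge y$, given the past. We generate the scores from independent uniform variables $U_{i,t}$, so that $Y_{i,t}\ge y$ exactly when $U_{i,t}\le p_{i,t}(y)$.

For a sufficiently large constant $A$, define three events. Each is required for all beams and all $t\in[t_0,2B]$.

- $\mathcal E_1$: for both $\zeta=\Delta/3$ and $\zeta=1/L$, if $n_{i,t}\ge AL/\zeta^2$ then $|Y_{i,t}-\mu_i|<\zeta$.
- $\mathcal E_2$: $\|\alpha_{i,t}-n_{i,t}\theta_i\|_\infty\le C\delta(n_{i,t}+L)$.
- $\mathcal E_3$: $U_{i,t}>e^{-\delta L}/W$, and any $\ell$ consecutive slots include at least $L^2$ slots with $U_{i,t}\le e^{\delta L}/W$.

For $\mathcal E_1$, apply Lemma 2 with $\lambda=\zeta/(4M)$ and $x=5L$. It places the posterior mean within $\zeta/2$ of $\mu_i$ whenever $n_{i,t}\ge AL/\zeta^2$. Lemma 3(b) and a union bound then give $\Pr(\mathcal E_1^c)=O(W^{-4})$.

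Put $\epsilon=L^4e^{-\sqrt L}$. Lemma 2 with $\lambda=\delta$ and $x=\sqrt L$ gives $\Pr(\mathcal E_2^c)=O(\epsilon)$. A union bound and the binomial Chernoff bound, with mean $e^{\delta L}/L$, give $\Pr(\mathcal E_3^c)=O(\epsilon)$.

Let $y_0=\mu^*-\Delta/2$. Call slot $t$ an *upset* if $a_t\ne1$ and the winning score is at least $y_0$. Let $\tau$ be the first $t\ge t_0$ with $n_{1,t}\ge L^2$.

*Lemma 5:*

(a) On $\mathcal E_1$, any $W$ consecutive slots in $[t_0,2B]$ contain $O(L)$ upsets. Every suboptimal selection in $[\tau,2B]$ is an upset.

(b) On $\mathcal E_1\cap\{\tau\le B/8\}$, for all $t\in[B/4,2B]$, we have $y_-<Y_{1,t}<y_+$ and $n_{i,t}=O(L)$ for $i\ne1$.

(c) $\Pr(\tau>5jWL)\le(1-c)^j$ for every integer $j\ge1$.

*Proof:* On $\mathcal E_1$, the winner of an upset has weight below $9AL/\Delta^2$. By Lemma 1(a), a beam that has been selected $j$ times in the last $W$ slots has weight at least $j\gamma_2/e$. This bounds the number of upsets.

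Suppose that $n_{1,t}\ge L^2$. During the next $W$ slots, beam 1 has weight at least $L^2/e$, so its score exceeds $y_0$. It therefore wins all but $O(L)$ of these slots, and $n_{1,t+W}\ge\gamma_2W/(2e)$. Induction proves (a) and shows that $n_{1,t}\ge cW$ on $[\tau+W,2B]$. Part (b) follows from $\mathcal E_1$ with $\zeta=1/L$ and from Lemma 1(e).

For (c), Lemma 1(d) shows that, with probability at least $\theta_1^{(k_1)}$, the entry $\alpha_{1,t}^{(k_1)}$ is at least $g$ at some time in $(t_0,2t_0]$. It then stays at least $g/e$ for $W$ slots. On $\mathcal E_2$, for a large constant $C_2$, each of these slots falls into one of two cases:

- If $n_{1,t}\ge C_2\delta L$, the posterior mean is at least $\mu^*-\Delta/4$. Lemma 3(b) gives $p_{1,t}(y_0)\ge1/2$.
- Otherwise, since $v_{k_1}\ge\mu^*>y_0$, Lemma 3(c) gives $p_{1,t}(y_0)\ge e^{-O(\delta L)}$.

In both cases, $p_{1,t}(y_0)\ge e^{\delta L}/W$. On $\mathcal E_3$, at least $L^3/2$ of these slots thus have $Y_{1,t}\ge y_0$. On $\mathcal E_1$, beam 1 wins all but $O(L)$ of them, so its weight reaches $L^2$ by time $5WL$.

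This succeeds with probability at least $\theta_1^{(k_1)}-O(\epsilon)$ from every admissible state. The Markov property gives (c). ■

### B. Steady-State Weights

Let $\mathcal G=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3\cap\{\tau\le B/8\}$, so that $\Pr(\mathcal G^c)=O(\epsilon)$. On $\mathcal G$, Lemma 4 applies to every beam $i\ne1$ throughout $[B/4,2B]$. Two rules also hold there.

**(R1)** Beam $i$ is selected only if $p_{i,t}(y_-)>e^{-\delta L}/W$. Indeed, a selection requires $Y_{i,t}\ge Y_{1,t}>y_-$, and $\mathcal E_3$ applies.

**(R2)** Any $\ell$ consecutive slots include one with $p_{i,t}(y_+)<e^{\delta L}/W$. Otherwise, $\mathcal E_3$ would give $L^2$ slots with $Y_{i,t}\ge y_+>Y_{1,t}$. All of them would be upsets, contradicting Lemma 5(a).

*Lemma 6:* There is an event $\mathcal G'\subseteq\mathcal G$ of probability $1-O(\epsilon)$ on which the following hold for all $i\ne1$.

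(a) Under DTS, and for a contender under ATS, $\kappa_in_{i,t}=L+O(\delta L)$ for all $t\in[3B/4,2B]$.

(b) For a dominated beam under ATS, $[B,2B)$ consists of intervals called *cycles*, gaps of fewer than $\ell$ slots between them, and $O(WL)$ slots at the two ends. Each cycle lasts $(1+O(\delta))WL$ slots. In a cycle that starts at time $r$, every $t\ge r+\ell$ satisfies

$$K_in_{i,t}=L-\frac{t-r}{W}+O(\delta L).\tag{4}$$

*Proof:* We drop the index $i$ from $n$ and $\alpha$. Since $n_t=O(L)$, Lemma 1(a) gives

$$n_t\ge n_{t'}-O(1)\qquad\text{for }t-\ell<t'\le t.\tag{5}$$

*DTS.* Combining (R2), Lemma 4(a) with $k=M-1$, and (5) gives $K_in_t\ge L-O(\delta L)$. By (R1) and Lemma 4(b), the beam is selected only if $K_in_t\le L+O(\delta L)$. Lemma 1(e) gives the upper bound.

*Contender under ATS.* Apply Lemma 1(d) repeatedly in $[B/4,B/2]$. Except with probability $e^{-cL^3}$, some time there has $\alpha_t^{(k_i)}\ge g$. Let $\mathcal G'$ be the part of $\mathcal G$ on which this occurs for every contender.

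If $\alpha_t^{(k_i)}\ge g$, this entry stays at least $g/e$ on $[t,t+2\ell]$. Then (R2), Lemma 4(a) with $k=k_i$, and (5) give

$$K_i(k_i)\,n_{t'}\ge L-O(\delta L),\qquad t'\in[t+\ell,t+2\ell].$$

By $\mathcal E_2$, this implies $\alpha_{t+\ell}^{(k_i)}\ge g$. By induction, the lower bound holds on all of $[B/2+\ell,2B]$.

A reset would give weight $M$, so there is no reset in this interval. After $t_0$ more slots, all entries outside $S_i$ are at most $W^{-2}$. Now (R1), Lemma 4(c) and Lemma 1(e) give the upper bound.

*Dominated beam under ATS.* A reset must occur in $[B/4,B/4+2t_0]$. Otherwise, the entries outside $S_i$ would be at most $W^{-2}$ after $t_0$ slots. Lemma 4(d) and (R1) would then forbid any selection in the next $t_0$ slots, contradicting Lemma 1(c).

From this reset onward, let $\phi_t W$ be the time since the latest reset time. All entries outside $S_i$, including the top entry, equal $e^{-\phi_t}$. We claim that

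$$\phi_t+K_in_t\le L+O(\delta L)\qquad\text{for all }t.\tag{6}$$

At a selection, this follows from (R1) and Lemma 4(d). At a reset time, it is trivial. Consider any other $t$. The beam was selected at the latest reset time, because an idle slot in state $\mathbf 1$ causes another reset. Its last selection $t'<t$ is therefore no earlier than that reset time. Lemma 1(c) gives $t-t'=O(W\ln L)$. Hence $\phi_t=\phi_{t'}+O(\ln L)$ and $n_t\le n_{t'}+\gamma_2$, which proves (6).

Conversely, (R2) and Lemma 4(a) with $k=M-1$ show that each interval $(t-\ell,t]$ contains a time $t'$ with

$$\phi_{t'}+K_in_{t'}\ge L-O(\delta L).\tag{7}$$

If this interval contains no reset time, then $\phi_t\ge\phi_{t'}$, and (5)–(7) give (4). If $t$ is a reset time, then $n_t=M$, and (5) and (7) give $\phi_{t'}\ge L-C_3\delta L$ for a constant $C_3$.

Call the interval between two consecutive reset times a cycle if $\phi$ reaches $L-C_3\delta L$ in it. By (6), each cycle lasts $(1+O(\delta))WL$ slots, and resets are never more than $2WL$ slots apart. We have just shown that every reset time comes fewer than $\ell$ slots after some slot of an earlier cycle. Consecutive cycles are therefore separated by fewer than $\ell$ slots. ■

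### C. Probing Rate and Regret

Let $N_i[r,r')$ count the selections of beam $i$ in $[r,r')$. The quantity $b_t=\|\beta_{i,t}\|_1$ satisfies $b_{t+1}=\gamma_1b_t+\gamma_21\{a_t=i\}$. Sum this identity and use $b_t=n_{i,t}+O(1)=O(L)$. On $\mathcal G$, for $i\neq1$ and $B\le r<r'\le2B$, we obtain

$$\gamma_2N_i[r,r')=\frac1W\sum_{t=r}^{r'-1}n_{i,t}+O\Big(L+\frac{r'-r}{W}\Big).\tag{8}$$

*Theorem 7:* Assume (A) and fix $\gamma_2>0$. Under ATS or DTS with $\gamma_1=e^{-1/W}$ and $W$ sufficiently large, every beam $i\ne1$ satisfies

$$\mathbb EN_i(T)=\Big(1+O\big((\ln W)^{-1/4}\big)\Big)\frac{T\ln W}{\gamma_2\kappa_iW}+O(W\ln W),$$

where $\kappa_i$ is given by (2). The estimate is uniform over $T\ge1$ and admissible initial states.

*Proof:* On $\mathcal G'$, the average of $n_{i,t}$ over $[B,2B)$ is $(1+O(\delta))L/\kappa_i$. In the case of Lemma 6(a), this is immediate. In the case of Lemma 6(b), averaging (4) over a cycle gives $(1+O(\delta))L/(2K_i)$, and the remaining slots form a fraction $O(L^{-2})$. By (8),

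$$N_i[B,2B)=(1+O(\delta))\frac{L^5}{\gamma_2\kappa_i}\qquad\text{on }\mathcal G'.$$

On $\mathcal E_1\cap\{\tau\le B/8\}$, Lemma 5(a) gives $N_i[B,2B)=O(L^5)$. The part of this event outside $\mathcal G'$ thus contributes $O(\epsilon L^5)$ to the expectation. The complement of this event has probability $O(W^{-4})$ and contributes $O(BW^{-4})$. Hence,

$$\mathbb EN_i[B,2B)=(1+O(\delta))\frac{BL}{\gamma_2\kappa_iW}.\tag{9}$$

By the Markov property at time $(j-1)B$, (9) holds for every block $[jB,(j+1)B)$ with $j\ge1$. For the first block, Lemma 5 gives

$$\mathbb EN_i[0,B)\le\mathbb E\tau+O(L^5)=O(WL).$$

A final incomplete block contributes $O(L^5)$. Summing over blocks completes the proof. ■

The long-run regret per slot is therefore

$$(1+o(1))\,\frac{\ln W}{\gamma_2W}\sum_{i\ne1}\frac{\Delta_i}{\kappa_i},$$

for both the lower and upper limits of $R(T)/T$. Almost every instance under the uniform prior satisfies (A). By Fatou's lemma, the Bayesian regret under this prior is linear in $T$ for every fixed $\gamma_1<1$ close enough to one. This rules out the zero-volatility case of [1, Theorem 4] for such $\gamma_1$.

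Uniformity over initial states also covers channels that change.

*Corollary 8:* Suppose that the channel is stationary on $J$ deterministic segments of lengths $T_1,\dots,T_J$, totaling $T$. Let the instances come from a fixed finite family, each satisfying (A) after relabeling. Let $H_j$ be the value of $\sum_i\Delta_i/\kappa_i$ over the suboptimal beams of segment $j$. For fixed $\gamma_2$ and large $W$, the regret against the best beam of each segment is

$$(1+O(\delta))\frac{\ln W}{\gamma_2W}\sum_{j=1}^JT_jH_j+O(JW\ln W).$$

For large $T/J$, the choice $W=\sqrt{T/J}$ gives $O(\sqrt{JT}\ln(T/J))$.

*Proof:* Apply Theorem 7 at the start of each segment. ■

The last bound has the order known for discounted UCB [11]. What is new is that it holds for ATS, with any fixed boost factor.

### D. Probing Delay

Fix a dominated beam $i$, and let $\omega_t=\min\{d\ge0:a_{t+d}=i\}$. If this beam alone became unblocked at time $t$, the BS would receive no evidence of the change for $\omega_t$ slots.

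*Theorem 9:* Assume (A), fix $\gamma_2>0$, and let beam $i$ be dominated. For sufficiently large $W$ and every admissible initial state:

(a) Under ATS, $\displaystyle\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\omega_t\ge c\,\frac{W\ln\ln W}{\ln W}$.

(b) Under DTS, $\displaystyle\mathbb E\omega_t\le C\,\frac{W}{\ln W}$ for every $t\ge B$.

*Proof:* (a) Work on $\mathcal G'$, in a cycle that starts at $r$. For each dyadic $x\in[\sqrt\delta,1/4]$, consider the band of slots with

$$xL<L-(t-r)/W\le2xL.$$

These bands are disjoint and lie inside the cycle. There are $\Omega(\ln L)$ of them.

A band has $xWL$ slots, and (4) gives $n_{i,t}=O(xL)$ on it. By (8), it contains $O(x^2L^2)$ selections of beam $i$. Cut the band after each selection. A piece of length $d$ contributes at least $d(d-1)/2$ to $\sum_t\omega_t$. By the Cauchy–Schwarz inequality, the band contributes at least

$$c\,\frac{(xWL)^2}{x^2L^2}-WL=\Omega(W^2).$$

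Each cycle thus contributes $\Omega(W^2\ln L)$ over $O(WL)$ slots. This proves the bound for the average over $[B,2B)$. The Markov property extends it to all later blocks.

(b) By the Markov property, it suffices to take $t=B$. Let $\Phi_t=\sum_{m\in S_i}\psi_m\beta_{i,t}^{(m)}$. On $\mathcal G'$, Lemma 6(a) and $\mathcal E_2$ give $\Phi_t=L+O(\delta L)$ throughout $[3B/4,2B]$.

In this range, a selection raises $\Phi$ by $O(1)$, and an idle slot lowers it by at least $1/(2\ell)$. The beam is never idle there for $W$ slots, since $\Phi$ would fall by a factor $e$.

We first sharpen Lemma 4. On $\mathcal G'$, in the same range,

$$c_1e^{-\Phi_t}\le p_{i,t}(y_+)\le p_{i,t}(y_-)\le Ce^{-\Phi_t}.\tag{10}$$

For $y=y_\pm$, put $Z=\sum_{m<M-1}G_m(y-v_m)/(1-y)$, so that $p_{i,t}(y)=\Pr(G_{M-1}\ge Z)$. Since $n_{i,t}=O(L)$ and $|y-\mu^*|=1/L$,

$$\mathbb Ee^{-Z}=\prod_{m<M-1}\Big(\frac{1-v_m}{1-y}\Big)^{-\alpha_{i,t}^{(m)}}=e^{-\Phi_t+O(1)}.$$

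The top entry of $\alpha_{i,t}$ lies in $[1,1+W^{-2}]$. Hence $G_{M-1}$ is a standard exponential variable plus an independent nonnegative variable of mean at most $W^{-2}$. It follows that

$$\mathbb E\big[e^{-Z}1\{Z\ge0\}\big]\le p_{i,t}(y)\le e\,\mathbb Ee^{-Z}+W^{-2}.$$

The term $W^{-2}$ is negligible compared with $e^{-\Phi_t}$. For the lower bound, tilt by $e^{-Z}$. This rescales each $G_m$ by a factor bounded above and below. The levels in $S_i$ have shapes of order $L$ and positive coefficients in $Z$ bounded away from zero. All other shapes are at most 2. By Chebyshev's inequality, $Z\ge0$ has tilted probability at least $1/2$. This proves (10).

Next, we exclude competition from other suboptimal beams. Call a slot in $[B,2B]$ *contested* if $Y_{j,t}\ge y_+$ for some $j\notin\{1,i\}$. On $\mathcal G'$, contested slots are upsets, so there are at most $L^6$ of them. Whether slot $t$ is contested is decided independently of $U_{i,t}$. The probability that one of the first $L^6$ contested slots has $U_{i,t}\le c_1/\ell$ is therefore $O(L^6/\ell)$.

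Remove this event from $\mathcal G'$ and call the result $\mathcal G''$. By (10), on $\mathcal G''$, beam $i$ is selected in every slot of $[B,2B]$ with $\Phi_t\le\ln\ell$ and $U_{i,t}\le c_1/\ell$.

Let $h\ge1$, and suppose that $\mathcal G''$ holds and $\omega_B\ge4h\ell$. There are two cases.

- If $\Phi_B\le\ln\ell+h$, then $\Phi_t\le\ln\ell$ throughout $[B+2h\ell,B+4h\ell)$. All these slots must have $U_{i,t}>c_1/\ell$, which has probability at most $e^{-2c_1h}$.
- Otherwise, let $B-d$ be the last selection before $B$. Then $d\le W$ and $\Phi_{B-d}\ge\ln\ell+h+d/(2\ell)-O(1)$. By (10), this selection required $U_{i,B-d}\le(C/\ell)e^{-h-d/(2\ell)}$. A union bound over $d$ gives probability $O(e^{-h})$.

Summing over integer $h$ gives $\mathbb E[\omega_B1_{\mathcal G''}]=O(\ell)$.

Finally, from any admissible state, beam $i$ is selected within $2B$ slots with probability $1-O(\epsilon)$. Hence $\mathbb E\omega_B^2=O(B^2)$. By the Cauchy–Schwarz inequality, the complement of $\mathcal G''$ contributes $O(B\sqrt\epsilon)=o(\ell)$. ■

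## VI. PERFORMANCE COMPARISON

We illustrate (2) by evaluating its constants; no simulation is involved. Let $v=(0,0.5,1)$ and $\theta_1=(0.1,0.9,0)$, so that $\mu^*=0.45$. The table lists $1/\kappa_i$, which is the limiting probing rate in units of $\ln W/(\gamma_2W)$.

| Beam | $\theta_i$ | Type | DTS | ATS |
|---|---|---|---|---|
| 2 | $(1,0,0)$ | dominated | 1.67 | 0.84 |
| 3 | $(0.9,0.1,0)$ | contender | 1.89 | 0.57 |
| 4 | $(0.9,0,0.1)$ | contender | 3.42 | 3.42 |

Since $K_i(k_i)\ge K_i$, ATS never probes more than DTS to leading order at the same parameters. The two rules agree on beams that sometimes reach the top rate, such as beam 4. The ratio $K_i(k_i)/K_i$ can be arbitrarily large when a contender's peak rate is close to $\mu^*$.

The probing rate of ATS is not monotone in beam quality. Beam 3 stochastically dominates the fully blocked beam 2, yet ATS probes it less often. Its occasional successes keep it from being reset, so ATS effectively rules out its ever reaching the top rate.

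For dominated beams, the saving of ATS can be obtained in a better way. By Theorem 7, DTS with boost $2\gamma_2$ has the same leading probing rate as ATS with boost $\gamma_2$. By Theorem 9, its average wait is shorter by a factor $\Omega(\ln\ln W)$. ATS spends its probes early in each cycle and probes sparsely before the next reset.

## VII. CONCLUSIONS

In this paper, we determined the steady-state probing rates and regret of ATS and DTS under assumption (A), for a fixed boost factor and a forget factor tending to one. Forgetting the prior makes ATS learn the peak rates of contenders and halves its probing of dominated beams. It also lengthens the wait between probes of dominated beams by an unbounded factor. For such beams, keeping the prior and doubling the boost gives the same leading cost with an asymptotically shorter wait.

**Future Directions:** Our results are asymptotic and do not describe short memories, such as the value $\gamma_1=0.2$ used in the experiments of [1]. We have also not treated boost factors that grow with $W$, a peak rate exactly equal to $\mu^*$, or the additional loss from rate selection. A matching upper bound for Theorem 9(a) remains to be proved.
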